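# LEGENDRE DISTANCES WITHOUT INTERIOR POINTS AND THE LIMITS OF ITERATED ENTROPY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Csiszár proved in 1975 that, on a finite set, cyclic entropy projections onto linear families with a common member of finite entropy converge to the projection onto the intersection. It is shown that this fails on a countable set, for two variation-closed families. The iterates may converge to a wrong point, and every metric continuum occurs as their cluster set. In fact, every sequence of probability measures with densities uniformly bounded above and away from zero, and with summable successive relative entropies, is the sequence of marginals of such an iteration. For a Legendre integrand on $\mathbb R^M$, a bounded orbit can converge to a feasible point other than its bounded projection if and only if the domain is not the whole space.

On the positive side, the Legendre property is extended to distances whose zone has empty interior, and these distances are zone consistent. For integrands satisfying a growth condition, which includes the entropy, an anchored iteration converges in norm to the correct projection. This holds for any finitely many closed convex sets with a common point in the zone at finite distance from the start.

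*Keywords:* Bregman projection; convex integral function; $I$-projection; Legendre function; linear family; zone consistent.

*Mathematics Subject Classification 2020:* Primary 52A41, 94A17; Secondary 46N10, 90C25

## 1. Introduction

### 1.1. Classical entropy projections (on finite sets)

The *$I$-projection* of a probability measure $R$ onto a set $\mathcal E$ of probability measures is the minimizer of the relative entropy $\mathrm{KL}(\cdot\,|R)$ over $\mathcal E$. The set $\mathcal E$ is a *linear family* if it contains every probability measure that is an affine combination of two of its members.

Start from $P_0$ and project cyclically onto finitely many variation-closed linear families that have a common member $P$ with $\mathrm{KL}(P|P_0)<+\infty$. On any measurable space, the iterates $P_n$ exist and satisfy [7, Sec. 2]
$$\mathrm{KL}(P|P_n)+\sum_{k=1}^n\mathrm{KL}(P_k|P_{k-1})\le \mathrm{KL}(P|P_0).\tag{1.1}$$
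*If the space is finite*, they converge to the $I$-projection of $P_0$ onto the intersection [7, Theorem 3.2]. This is the entropic counterpart of the von Neumann–Halperin theorem, which holds in every Hilbert space.

On infinite spaces, convergence theorems are available for marginal constraints [14, 17] (see also [18]) and, under additional hypotheses, for Dykstra's variant [11] of the method [4]. Rates follow from bounds on the dual variables [15]. For general linear families we know of no earlier proof or counterexample.

### 1.2. Legendre functions and integral functionals

Bauschke, Borwein and Combettes [3] extended Legendre functions to Banach spaces. They proved that, in reflexive spaces, these functions are *zone consistent*: Bregman projections exist, are unique, and stay in the interior of the domain, so they can be iterated.

Their theory excludes the entropy on $L_1$, whose domain has empty interior, and [3, Remark 5.7] poses the inclusion of such integral functionals as a challenge. Rotundity of these functionals was studied further in [5], and single projections in [8, 9].

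The interior matters for more than well-definedness. Along projections onto closed affine subspaces, $\nabla f(x_n)-\nabla f(x_0)$ annihilates the directions of the intersection. The gradient is norm-to-weak continuous [3, Theorem 5.10]. Hence, in the setting of [3], a feasible norm cluster point in the zone is automatically the projection of $x_0$.

### 1.3. Objective in this paper

*We aim to place Legendre functions and Legendre integral functionals in one framework, to determine what iterated projections can do when the interior is missing, and to give an iteration that still finds the projection.*

### 1.4. Standing assumptions

Throughout, $X$ is a real Banach space, all measure spaces are probability spaces, and
$$\varphi:\mathbb R^M\to\,]-\infty,+\infty]\ \text{ is a Legendre function.}$$
Thus $\varphi$ is proper, convex, lower semicontinuous, essentially smooth and essentially strictly convex [16, Sec. 26].

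### 1.5. Summary of the main results

- **Realization** (Theorem 5.1). Let $M=1$ and let $\operatorname{dom}\varphi$ have a finite endpoint. Consider functions $u_n$ with a common integral, values in one compact subset of $\operatorname{int}\operatorname{dom}\varphi$, and summable successive Bregman distances. Then the $u_n$ are the marginals of alternating projections onto two closed affine subspaces. The true projection can be prescribed independently, subject to the same conditions on range and integral.
- **Dichotomy** (Theorem 6.1). Wrong limits and arbitrary continua of cluster points occur whenever $\operatorname{dom}\varphi\ne\mathbb R^M$. Among bounded functions, they do not occur otherwise.
- **Csiszár's theorem fails on countable sets** (Corollary 6.2). Moreover, consider a finite-valued statistic whose law under the true projection has full support. The two finiteness conditions implied by (1.1) are the only restrictions on its laws along the iteration (Corollary 6.3).
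- **Compatibility and zone consistency** (Theorems 3.2, 3.5 and 4.1). One definition covers Legendre functions on reflexive spaces and integral functionals satisfying the growth condition (G) below.
- **Anchoring restores convergence** (Theorem 7.1 and its corollaries). For the entropy and finitely many variation-closed convex sets, a common member of finite entropy is the only hypothesis.

The counterexamples do not use marginal constraints and make no claim about Sinkhorn's algorithm. We also do not develop a conjugate duality for the new distances.

### 1.6. Organization of the paper

Section 2 collects known facts. Legendre distances are introduced in Sec. 3 and shown to be zone consistent in Sec. 4. The main construction occupies Sec. 5, and its consequences are drawn in Sec. 6. The anchored method is treated in Sec. 7.

### 1.7. Notation

We write $\mathbb N=\{0,1,\dots\}$, $f'(z;h)$ for the one-sided directional derivative, and $\rightharpoonup$ for weak convergence. If $f$ is differentiable at $y$, then $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For $a,b\in\operatorname{dom}\varphi$, put
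$$d(a,b)=\varphi(a)-\varphi(b)-\varphi'(b;a-b),$$
and put $d(a,b)=+\infty$ otherwise. The entropy integrand is $\psi(r)=r\ln r-r$ on $[0,+\infty[$.

## 2. Facts

**Fact 2.1.**

(i) $\nabla\varphi$ is a homeomorphism of $\operatorname{int}\operatorname{dom}\varphi$ onto $\operatorname{int}\operatorname{dom}\varphi^*$.

(ii) If $a\in\operatorname{int}\operatorname{dom}\varphi$ and $q\in\operatorname{bdry}\operatorname{dom}\varphi$, the derivative of $t\mapsto\varphi(q+t(a-q))$ tends to $-\infty$ as $t\downarrow0$. In particular, $d(a,q)=+\infty$.

(iii) If $b,b'\in\operatorname{int}\operatorname{dom}\varphi$, then $d(\cdot,b)$ is convex, lower semicontinuous and vanishes only at $b$. Moreover,
$$d(a,b)=\varphi(a)+\varphi^*(\nabla\varphi(b))-\langle a,\nabla\varphi(b)\rangle,\tag{2.1}$$
$$d(a,b)=d(a,b')+d(b',b)+\langle a-b',\nabla\varphi(b')-\nabla\varphi(b)\rangle.\tag{2.2}$$

*Proof.* See [16, Lemma 26.2 and Theorem 26.5] and [3, Lemma 7.3]. Identity (2.2) follows by expansion. □

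**Fact 2.2.** Let $f$ be proper, convex and lower semicontinuous on $X$.

(i) $f$ is essentially smooth if and only if $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f\neq\emptyset$ and $\partial f$ is single-valued there. In that case $f'(z;x-z)=-\infty$ for $x\in\operatorname{int}\operatorname{dom}f$ and $z\in\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$.

(ii) $f-y^*$ is coercive if and only if $y^*\in\operatorname{int}\operatorname{dom}f^*$. In that case $\partial f^*$ is locally bounded at $y^*$.

(iii) If $X$ is reflexive, $f$ is Legendre and $y\in\operatorname{int}\operatorname{dom}f$, then $D_f(\cdot,y)$ is coercive and vanishes only at $y$.

*Proof.* See [3, Theorems 4.1 and 5.6, Fact 3.1, Corollary 2.19 and Lemma 7.3]. □

**Fact 2.3 (Dunford–Pettis, Vitali).** A bounded uniformly integrable subset of $L_1$ is relatively weakly compact. A uniformly integrable sequence that converges in measure converges in norm.

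*Proof.* See [10, Secs. III.6 and IV.8]. □

## 3. Legendre Distances

### 3.1. Definition and compatibility

We take the distance, rather than a single generating function, as the basic object. Defining it through directional derivatives follows [1, 6].

**Definition 3.1.** Let $\emptyset\ne U\subseteq X$, and let $D:X\times X\to[0,+\infty]$ satisfy $D(x,z)=+\infty$ whenever $z\notin U$. Write $f_y=D(\cdot,y)$. We call $D$ a *Legendre distance with zone $U$* if, for every $y\in U$:

**(L1)** $f_y$ is convex, has weakly compact lower level sets, and vanishes exactly at $y$;

**(L2)** $D(x,z)=f_y(x)-f_y(z)-f_y'(z;x-z)$ for all $x\in U\cap\operatorname{dom}f_y$ and $z\in\operatorname{dom}f_y$.

It is *regular* if in addition:

**(L3)** $x_n-z_n\rightharpoonup0$ whenever $c,y,x_n,z_n\in U$, the sequences $D(x_n,y)$, $D(z_n,y)$, $D(c,z_n)$ are bounded, and $D(x_n,z_n)\to0$.

For $z\notin U$, condition (L2) expresses the infinite slope required by essential smoothness.

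**Theorem 3.2 (Compatibility).**

(i) If $X$ is reflexive and $f$ is Legendre, then $D_f$ is a Legendre distance with zone $\operatorname{int}\operatorname{dom}f$.

(ii) Conversely, suppose a Legendre distance $D$ has an open zone $U$ and is finite on $U\times U$. Then $X$ is reflexive, and $D=D_f$ for a Legendre function $f$ with $\operatorname{int}\operatorname{dom}f=U$.

*Proof.* (i) Fact 2.2(iii) gives (L1). Since $f_y$ differs from $f$ by a continuous affine function, Fact 2.2(i) gives (L2).

(ii) Fix $y\in U$ and set $f=f_y$. This function is continuous on $U$, so one of its weakly compact level sets has interior points. Hence $X$ is reflexive.

By (L2), $f'(z;y-z)=-\infty$ for $z\in\operatorname{dom}f\setminus U$. Therefore $\operatorname{dom}\partial f\subseteq U\subseteq\operatorname{int}\operatorname{dom}f$, and these three sets coincide.

Fix $z\in U$ and let $q=f'(z;\cdot)$. By (L2), $f-f_z=f(z)+q(\cdot-z)$ on $U$. Apply (L2) to both $f$ and $f_z$ at the pair $(z+k,z-k)$, with $k$ small, and subtract:
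$$0=q(k)-q(-k)-q'(-k;2k)=q(k)+q(-k).$$
The continuous sublinear function $q$ is therefore linear, and $f$ is essentially smooth.

The lower semicontinuous convex functions $f_z$ and $D_f(\cdot,z)$ agree on $U$, which is the interior of both domains. Hence they are equal. By (L1), $f$ is strictly convex on $U$ and each $f-\nabla f(z)$ is coercive. Fact 2.2(ii) shows that $(\partial f)^{-1}$ is locally bounded on its domain. Thus $f$ is essentially strictly convex in the sense of [3, Definition 5.2]. □

### 3.2. Integral functionals

Let $X=L_1(\mu;\mathbb R^M)$ and $Z=\operatorname{int}\operatorname{dom}\varphi$. Set
$$U=\{y\in X: y(s)\in Z\text{ a.e.}\},\qquad D(x,y)=\int d(x(s),y(s))\,d\mu(s)\quad(y\in U).\tag{3.1}$$

When $M=1$, we also allow $Z=\operatorname{dom}\varphi$ in Secs. 3, 4 and 7. If $b\in Z$ is an endpoint, $d(\cdot,b)$ is then the indicator function of $\{b\}$. For $\varphi=\psi$, this choice makes $U$ the nonnegative cone, and $D$ restricts to $\mathrm{KL}$ on probability densities.

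The growth condition is:

**(G)** For every $\lambda>0$ there is $K_\lambda\ge\lambda$ such that $\lambda|a|\le d(a,b)+K_\lambda(1+|b|)$ for all $a\in\mathbb R^M$ and $b\in Z$.

**Example 3.3.** Condition (G) is trivial if $\operatorname{dom}\varphi$ is bounded, as for the Fermi–Dirac entropy. For $\psi$, the inequality $d(a,e^\lambda b)\ge0$ gives $\lambda a\le d(a,b)+(e^\lambda-1)b$. The same argument, with traces, applies to the von Neumann entropy on Hermitian matrices.

**Lemma 3.4.**

(i) Let $c\in Z$, and let $(a_n)$, $(b_n)$ be bounded sequences in $Z$. If $d(c,b_n)$ is bounded and $d(a_n,b_n)\to0$, then $a_n-b_n\to0$.

(ii) Under (G), $|b|\le4K_1d(a,b)+2K_1(1+|a|)$ for all $a,b\in Z$.

*Proof.* (i) We may assume $a_n\to a$ and $b_n\to b$. Suppose first that $Z=\operatorname{int}\operatorname{dom}\varphi$. The function $\varphi^*-c$ is coercive, so $(\nabla\varphi(b_n))$ is bounded by (2.1). Essential smoothness gives $b\in Z$. Lower semicontinuity then gives $d(a,b)=0$, so $a=b$.

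Suppose instead that $M=1$, $Z=\operatorname{dom}\varphi$ and $a\ne b$. Choose distinct $a',b'$ strictly between $a$ and $b$, in the same order. Then $d(a_n,b_n)\ge d(a',b')>0$ eventually, a contradiction.

(ii) We may assume that $b$ is an interior point. Put $\theta=1/(2K_1)$, $e=a+\theta(b-a)$ and $g(t)=\varphi(a+t(b-a))$. Convexity gives
$$d(a,b)\ge\theta\,(g'(1)-g'(\theta))\ge\theta\,d(b,e).$$
By (G), $|b|\le d(b,e)+K_1(1+|a|+\theta|b|)$. Combine the two estimates. □

**Theorem 3.5.** The distance (3.1) satisfies (L2). Under (G), it is a regular Legendre distance, and for $c\in U$,
$$D(c,y_n)\to0\quad\Rightarrow\quad\|y_n-c\|_1\to0.$$

*Proof.* (L2): Take $x,y,z$ as in (L2), and for almost every $s$ let $g=d(\cdot,y(s))$. As $t\downarrow0$, the nonnegative quantities
$$g(x(s))-g(z(s))-\frac{g(z(s)+t(x(s)-z(s)))-g(z(s))}{t}$$
increase to $d(x(s),z(s))$. Indeed, either $g$ differs from $\varphi$ by an affine function, or $x(s)=y(s)=z(s)$.

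By monotone convergence, the right side of (L2) equals $\int d(x,z)\,d\mu$. This is $D(x,z)$ if $z\in U$. If $z\notin U$, then $Z=\operatorname{int}\operatorname{dom}\varphi$ and the integral is $+\infty$ by Fact 2.1(ii).

(L1): The function $f_y$ is convex, vanishes only at $y$, and is lower semicontinuous by Fatou's lemma. For measurable $A$, condition (G) gives
$$\lambda\int_A|x|\,d\mu\le D(x,y)+K_\lambda\int_A(1+|y|)\,d\mu.$$
The level sets are thus bounded and uniformly integrable. Apply Fact 2.3.

(L3): The sequences $(x_n)$ and $(z_n)$ are uniformly integrable, by the last estimate. It suffices to consider a subsequence along which $d(x_n,z_n)\to0$ a.e. For $R,\epsilon>0$, Lemma 3.4(i) shows that almost every point belongs to only finitely many of the sets
$$\{|x_n|+|z_n|+d(c,z_n)\le R,\ |x_n-z_n|\ge\epsilon\}.$$
By Markov's inequality, $x_n-z_n\to0$ in measure, hence in norm.

Finally, if $D(c,y_n)\to0$, then $(y_n)$ is uniformly integrable by Lemma 3.4(ii). Repeat the preceding argument with $x_n=c$ and $z_n=y_n$. □

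## 4. Legendre Distances are Zone Consistent

We write $P_Cy$ for the minimizer of $D(\cdot,y)$ over $C$ when it exists, is unique and has finite value.

**Theorem 4.1.** Let $D$ be a Legendre distance, let $y,y'\in U$ and $0<\alpha<1$, and set $\Phi=\alpha f_y+(1-\alpha)f_{y'}$. Suppose $C$ is closed and convex, and $C\cap U\cap\operatorname{dom}\Phi\ne\emptyset$. Then $\Phi$ has a unique minimizer $z$ over $C$. This minimizer lies in $U$, and
$$D(c,z)+\Phi(z)\le\Phi(c)\qquad(c\in C\cap U).\tag{4.1}$$
In particular, taking $y'=y$, the projection $P_Cy$ exists and lies in $U$.

*Proof.* A minimizer $z$ exists by (L1). For $c\in C\cap U\cap\operatorname{dom}\Phi$, condition (L2) gives
$$0\le\Phi'(z;c-z)=\Phi(c)-\Phi(z)-D(c,z).$$
This proves (4.1). It also shows that $D(c,z)<+\infty$, so $z\in U$. Any other minimizer $z'$ lies in $U$ as well, and (4.1) gives $D(z',z)=0$. □

**Remark 4.2.** For $y=y'$, this recovers [3, Corollary 7.9] and the inequality behind (1.1). Related results for scalar integrands are in [8, 9]. Note that (4.1), for a given minimizer, uses only (L2). It therefore holds for (3.1) without (G).

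## 5. Alternating Projections with Prescribed Marginals

In Secs. 5 and 6, $D$ denotes the distance (3.1) on the measure space under consideration. Condition (G) is not assumed.

Given closed affine subspaces $C_0,C_1$, write $C_n=C_{n\bmod2}$. An *orbit* is a sequence in $U$ with $x_n=P_{C_n}x_{n-1}$ for $n\ge1$. Functions on $S$ are also regarded as functions on $S\times F$.

**Theorem 5.1 (Realization).** Suppose $M=1$ and $\operatorname{int}\operatorname{dom}\varphi=\,]0,\beta[$, where $0<\beta\le+\infty$. Let $(S,\mu)$ be a probability space and $J\subset\,]0,\beta[$ a compact interval. Let $p,u_0,u_1,\ldots:S\to J$ be measurable functions with the same integral $\sigma$, such that
$$\sum_{n\ge1}D(u_n,u_{n-1})<+\infty.$$
Let $0<\epsilon<1$. Then there exist a countable set $F$, a probability measure $\nu$ on $S\times F$ with marginal $\mu$, closed affine subspaces $C_0,C_1$ of $L_1(\nu)$, and a uniformly bounded orbit $(x_n)$ such that:

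(i) the conditional expectation of $x_n$ given the coordinate in $S$ is $u_n$, and $\sum_n\nu\{x_n\ne u_n\}\le\epsilon$;

(ii) $C_0\cap C_1=E:=\{e\in L_1(\mu):\int e\,d\mu=\sigma\}$, and $P_Ex_0=p$;

(iii) each $x_n$ takes its values in a compact subset of $]0,\beta[$, and $\varphi'(x_n)-\varphi'(x_{n-1})$ annihilates $C_n-C_n$ for $n\ge1$.

As in Hundal's example [13], the sets are built from the intended orbit. The new ingredient is supplied by essential smoothness. Since $\varphi'(0+)=-\infty$, a set of arbitrarily small measure can carry a fixed amount of $\int\varphi'(x_n)\,d\nu$. Each projection will pass this amount on to a new, smaller set.

*Proof.* **Step 1: constants.** Put
$$T_n=\int\big(\varphi'(u_n)-\varphi'(u_{n-1})\big)u_n\,d\mu.$$
By (2.1),
$$T_n=D(u_n,u_{n-1})+\int\varphi^*(\varphi'(u_n))\,d\mu-\int\varphi^*(\varphi'(u_{n-1}))\,d\mu.$$
The partial sums of $(T_n)$ are therefore bounded. Choose $B\ge1$ such that, for all $n$,
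$$|\varphi'(u_n)-\varphi'(p)|\le B,\qquad\Big|\sum_{k=1}^nT_k\Big|\le\sigma B.\tag{5.1}$$
Fix $h\in\,]\max J,\beta[$ and numbers $\delta_m\in\,]0,1[$ with
$$(2h+18B+1)\sum_{m\ge0}\delta_m\le\sigma B.\tag{5.2}$$

For each $m\in\mathbb N$, we choose three positive constants $l_m,w_m,b_m$, in this order.

First take $l_m<\min\{\delta_m,\min J\}$, and define the function $\lambda_m=(h-u_{m+1})/(h-l_m)$ on $S$.

Next take $w_m\le\epsilon2^{-m-2}$ so small that the functions
$$G_m=w_m\big(\lambda_m\varphi'(l_m)+(1-\lambda_m)\varphi'(h)-\varphi'(u_{m+1})\big),$$
$$H_m=w_m\lambda_m(1-\lambda_m)(h-l_m)\big(\varphi'(h)-\varphi'(l_m)\big)$$
satisfy $|G_m|,|H_m|\le\delta_m$. Put $G_{-1}=0$.

Finally, for $b_m<\min J$, define
$$\kappa_m=\frac{h-u_m}{h-b_m},\qquad \Lambda_m=\varphi'(u_m)-\kappa_m\varphi'(b_m)-(1-\kappa_m)\varphi'(h),$$
$$\tilde u_m=(u_m-b_m)\Big(1+\frac{\varphi'(h)-\varphi'(u_m)}{\Lambda_m}\Big).$$
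Both $\kappa_m$ and $\lambda_m$ take values in $[(h-\max J)/h,\,1[$. As $b_m\downarrow0$, Fact 2.1(ii) gives $\Lambda_m\to+\infty$ and $\tilde u_m\to u_m$, uniformly on $S$. Fix $b_m$ so small that
$$w_m\lambda_m\Lambda_m>9B,\qquad|\tilde u_m-u_m|\le\delta_m.\tag{5.3}$$

**Step 2: a scalar recursion.** We find $\gamma_n\in[3B,7B]$ such that the functions
$$L_n=\gamma_n+\varphi'(u_n)-\varphi'(p)+G_{n-1}\tag{5.4}$$
satisfy
$$R_n:=\int\big(L_n\tilde u_n+H_{n-1}-L_{n-1}(u_n-l_{n-1})\big)\,d\mu=0\qquad(n\ge1).\tag{5.5}$$
Any choice of $\gamma_n\in[3B,7B]$ gives $B\le L_n\le9B$. Substituting (5.4), we obtain $R_n=\sigma(\gamma_n-\gamma_{n-1})+T_n+\tau_n$, where
$$\tau_n=\int\big((G_{n-1}-G_{n-2})u_n+L_n(\tilde u_n-u_n)+H_{n-1}+l_{n-1}L_{n-1}\big)\,d\mu.$$
If $\gamma_0,\dots,\gamma_n\in[3B,7B]$, then $\sum_{k=1}^n|\tau_k|\le\sigma B$ by (5.2). With (5.1), this yields
$$\Big|\sum_{k=1}^nR_k-\sigma(\gamma_n-\gamma_0)\Big|\le2\sigma B.$$

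Set $\gamma_0=5B$, and suppose $\gamma_1,\dots,\gamma_{n-1}$ have been chosen with $R_1=\dots=R_{n-1}=0$. Then $R_n$ is a continuous function of $\gamma_n$, nonpositive at $3B$ and nonnegative at $7B$. Let $\gamma_n$ be a zero.

**Step 3: the space and the sequence.** Put $r_m=L_m/\Lambda_m$. By (5.3), $0<r_m<w_m\lambda_m$. Let
$$F=\{*\}\cup(\mathbb N\times\{1,2,3,4\}),$$
and call $\{m\}\times\{1,2,3,4\}$ *block $m$*. Over each $s\in S$, assign weights and values as follows.

| point | weight | $x_m$ | $x_{m+1}$ |
|---|---|---|---|
| $(m,1)$ | $r_m\kappa_m$ | $b_m$ | $l_m$ |
| $(m,2)$ | $r_m(1-\kappa_m)$ | $h$ | $l_m$ |
| $(m,3)$ | $w_m\lambda_m-r_m$ | $u_m$ | $l_m$ |
| $(m,4)$ | $w_m(1-\lambda_m)$ | $u_m$ | $h$ |

Block $m$ has total weight $w_m$. Give $*$ the weight $1-\sum_mw_m>0$. Integrating these weights against $\mu$ defines $\nu$.

Outside blocks $n-1$ and $n$, put $x_n=u_n$. Then $0<x_n\le h$, each $x_n$ is bounded away from $0$, and $\sum_n\nu\{x_n\ne u_n\}\le2\sum_mw_m\le\epsilon$.

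Write
$$\xi_n=x_n-u_n,\qquad v_n=\varphi'(x_n),\qquad\eta_n=v_n-\varphi'(u_n).$$
Let $[\,\cdot\,]_m$ denote the weighted sum over block $m$, which is a function on $S$. On block $m$, the functions $\xi_m$ and $\eta_m$ vanish outside the first two points, where $x_{m+1}=l_m$. The table therefore gives
$$[\xi_m]_m=[\xi_{m+1}]_m=[\eta_{m+1}\xi_m]_m=0,\tag{5.6}$$
$$[\eta_m]_m=-L_m,\qquad[\eta_m\xi_{m+1}]_m=L_m(u_{m+1}-l_m),\tag{5.7}$$
$$[\eta_{m+1}]_m=G_m,\qquad[\eta_{m+1}\xi_{m+1}]_m=H_m.\tag{5.8}$$
Also, $(1-\kappa_m)(h-b_m)=u_m-b_m$ and $\kappa_m(\varphi'(h)-\varphi'(b_m))=\Lambda_m+\varphi'(h)-\varphi'(u_m)$. Hence
$$[\eta_m\xi_m]_m=r_m\kappa_m(1-\kappa_m)(h-b_m)\big(\varphi'(h)-\varphi'(b_m)\big)=L_m\tilde u_m.\tag{5.9}$$

By (5.6), $\xi_n$ has conditional expectation zero. This completes (i). By (5.4), (5.7) and (5.8), the conditional expectation of $v_n$ is
$$\varphi'(u_n)-L_n+G_{n-1}=\varphi'(p)-\gamma_n.\tag{5.10}$$

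**Step 4: orthogonality.** We claim that
$$\int(v_k-v_{k-1})\,\xi_n\,d\nu=0\qquad(k,n\ge1,\ k\equiv n\bmod2).\tag{5.11}$$
Since $\xi_n$ has conditional expectation zero, we may replace $v_k-v_{k-1}$ by $\eta_k-\eta_{k-1}$. This function is supported on blocks $k-2,k-1,k$, while $\xi_n$ is supported on blocks $n-1,n$. Only two cases remain.

If $k=n+2$, the integral is $-\int[\eta_{n+1}\xi_n]_n\,d\mu$, which vanishes by (5.6).

If $k=n$, then by (5.7)–(5.9) and (5.5) it is
$$\int\big([\eta_n\xi_n]_n+[\eta_n\xi_n]_{n-1}-[\eta_{n-1}\xi_n]_{n-1}\big)\,d\mu=R_n=0.$$

**Step 5: the subspaces.** For $i=0,1$, let $C_i$ consist of those $x\in L_1(\nu)$ of the form
$$x=e+\sum_{n\ge1,\ n\equiv i}a_n\xi_n,\qquad e\in E,\ a_n\in\mathbb R.$$
The summands have disjoint supports, so the series converges in $L_1(\nu)$. The set $C_i$ is affine. It is closed because $e=x(\cdot,*)$ depends continuously on $x$, and on each relevant pair of blocks $x-e$ is confined to a one-dimensional space. (For $i=0$, it vanishes on block $0$.)

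At the point $(m,4)$, we have $\xi_{m+1}\ne0$, and every other $\xi_n$ vanishes. Comparing the two representations of an element of $C_0\cap C_1$ at these points shows that all $a_n$ are zero. Thus $C_0\cap C_1=E$.

Let $k\ge1$. Clearly $x_k=u_k+\xi_k\in C_k$. The bounded function $v_k-v_{k-1}$ has constant conditional expectation by (5.10), so it annihilates $E-E$. Together with (5.11), this proves (iii). Now (2.2) gives
$$D(x,x_{k-1})=D(x,x_k)+D(x_k,x_{k-1})\qquad(x\in C_k).$$
The last term is finite, so $x_k=P_{C_k}x_{k-1}$.

Finally, (5.10) shows that $v_0-\varphi'(p)$ annihilates $E-E$. Hence $D(e,x_0)=D(e,p)+D(p,x_0)$ for $e\in E$, with $D(p,x_0)$ finite. Therefore $P_Ex_0=p$. □

**Remark 5.2.** No individual step is pathological. Each iterate has the bounded subgradient $v_n$, and each projection satisfies the Pythagorean identity exactly.

By (iii), the correction terms in Dykstra's method [4, 11] annihilate the directions of the corresponding subspace. That method therefore produces the same orbit.

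## 6. Wrong Limits

**Theorem 6.1 (Dichotomy).** Write $C=C_0\cap C_1$.

(i) Suppose $\operatorname{dom}\varphi\ne\mathbb R^M$, and let $K$ be a nonempty compact connected metric space. On some countable probability space, there are closed affine subspaces $C_0,C_1$ and a uniformly bounded, relatively norm compact orbit with the following properties:

- $p=P_Cx_0$ exists and is bounded;
- the norm cluster points form a subset of $C\setminus\{p\}$ homeomorphic to $K$.

In particular, an orbit can converge in norm to a point of $C$ other than $P_Cx_0$.

(ii) Suppose $\operatorname{dom}\varphi=\mathbb R^M$. On any probability space, if an orbit with bounded $x_0$ has a bounded norm cluster point $c\in C$, then $c$ is the unique minimizer of $D(\cdot,x_0)$ among the bounded elements of $C$.

*Proof.* (i) Choose $a\in\operatorname{int}\operatorname{dom}\varphi$ and $q\in\operatorname{bdry}\operatorname{dom}\varphi$. By Fact 2.1, $t\mapsto\varphi(q+t(a-q))$ is Legendre, and the interior of its domain is $]0,\beta[$ with $\beta>1$. The embedding $x\mapsto q+x(a-q)$ preserves Bregman distances and closed affine subspaces. We may thus assume that $\varphi$ is as in Theorem 5.1.

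Choose $\delta>0$ with $J=[1-2\delta,1+2\delta]\subset\,]0,\beta[$. Let $S=\mathbb N\times\{+,-\}$, with $\mu\{(j,\pm)\}=2^{-j-2}$, and let $p\equiv1$. Embed $K$ in $[1,2]^{\mathbb N}$, and identify a point $k$ with the function $(j,\pm)\mapsto1\pm\delta k_j$. Now $K$ is a compact connected subset of $L_1(\mu)\setminus\{p\}$, consisting of $J$-valued functions of integral $1$.

By connectedness, we can concatenate increasingly fine and dense finite chains in $K$. This gives a sequence $(e_j)$ in $K$ with $\|e_{j+1}-e_j\|_1\to0$ that clusters at every point of $K$.

Divide the segment $[e_j,e_{j+1}]$ into $N_j$ equal parts. Since $d(t,t')\le|t-t'|\,|\varphi'(t)-\varphi'(t')|$, the successive distances along it sum to at most $4\delta\,\omega(4\delta/N_j)$. Here $\omega$ is the modulus of continuity of $\varphi'$ on $J$. Choose $N_j$ so that this bound is at most $2^{-j}$.

List all subdivision points in order as $(u_n)$. This sequence satisfies the hypotheses of Theorem 5.1, its distance to $K$ tends to zero, and its cluster set is $K$. The resulting orbit satisfies $\|x_n-u_n\|_1\to0$, which proves (i).

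(ii) Put $v_n=\nabla\varphi(x_n)$. By Remark 4.2,
$$D(e,x_n)\le D(e,x_0)<+\infty\quad\text{for every bounded }e\in C.\tag{6.1}$$
For $R>0$, the subgradient inequality gives, pointwise,
$$R|v_n|\le d(c,x_n)+\max_{|k|\le R}\varphi(c+k)-\varphi(c).$$
Thus $(v_n)$ is bounded in $L_1$ and uniformly integrable.

Fix a bounded $e\in C$, and let $c_t=c+t(e-c)$. By (2.2), the function $t\mapsto D(c_t,x_0)-D(c_t,x_n)$ is affine, with slope $\int\langle e-c,v_n-v_0\rangle\,d\mu$. It is nonnegative on $\mathbb R$ by (6.1), so the slope is zero.

Along a subsequence, $v_n\to\nabla\varphi(c)$ in measure, and hence in $L_1$. Consequently $\int\langle e-c,\nabla\varphi(c)-v_0\rangle\,d\mu=0$. By (2.2), $D(e,x_0)=D(e,c)+D(c,x_0)$. □

Representing atoms by intervals transfers (i) to $L_1[0,1]$, the setting of the example in [3, Remark 5.7].

**Corollary 6.2 (Csiszár's Theorem Fails on Countable Sets).** On a countable set, there are two variation-closed linear families and a probability measure $P_0$ such that:

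- $P_0$ has an $I$-projection $P^*$ onto their intersection, with $\mathrm{KL}(P^*|P_0)<+\infty$;
- the alternating $I$-projections converge in total variation to a measure different from $P^*$.

In other such examples, the cluster set is homeomorphic to any prescribed nonempty compact connected metric space.

*Proof.* Use the proof of Theorem 6.1(i) with $\varphi=\psi$, $q=0$ and $a=1$. Every element of $C_i$ has integral $1$. Hence $\{x\nu:x\in C_i,\ x\ge0\}$ is a variation-closed linear family, and $D$ agrees with $\mathrm{KL}$ on probability densities. □

**Corollary 6.3 (Characterization of the Marginals).** Let $Q,Q_0,Q_1,\dots$ be probability measures on a measurable space $S$. Assume one of the following:

- $S$ is finite and $Q$ has full support;
- the densities $dQ_n/dQ$ exist and are uniformly bounded above and away from zero.

Then the following are equivalent.

(i) $\sup_n\mathrm{KL}(Q|Q_n)<+\infty$ and $\sum_{n\ge1}\mathrm{KL}(Q_n|Q_{n-1})<+\infty$.

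(ii) There are two variation-closed linear families on $S\times\mathbb N$ and alternating $I$-projections $(P_n)$ onto them with marginals $Q_n$. Moreover, the $I$-projection $P^*$ of $P_0$ onto their intersection has marginal $Q$, and $\mathrm{KL}(P^*|P_0)<+\infty$.

*Proof.* (ii) ⇒ (i): Use (1.1) and the fact that taking marginals does not increase relative entropy.

(i) ⇒ (ii): In the finite case, the bound on $\mathrm{KL}(Q|Q_n)$ keeps every $Q_n\{s\}$ away from zero. The second assumption therefore holds in both cases. Apply Theorem 5.1 with $\varphi=\psi$, $\mu=Q$, $p\equiv1$ and $u_n=dQ_n/dQ$. □

## 7. Anchored Projections Converge

The remedy is to retain a vanishing weight on the starting point. This idea is Halpern's [12]; see [2] for cyclic Hilbert space versions. The Bregman version in [19] assumes reflexivity and uniform Fréchet differentiability on bounded sets. The argument below uses no continuity of a gradient.

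**Theorem 7.1.** Let $D$ be a regular Legendre distance, and let $C_1,\dots,C_N$ be closed convex sets with intersection $C$. Let $x_0\in U$, and suppose $D(c,x_0)<+\infty$ for some $c\in C\cap U$. Choose $\alpha_k\in\,]0,1[$ with $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$. For $n=kN+i$, where $k\in\mathbb N$ and $1\le i\le N$, set
$$x_n=\operatorname*{argmin}_{x\in C_i}\ \big(\alpha_kD(x,x_0)+(1-\alpha_k)D(x,x_{n-1})\big).\tag{7.1}$$
Then $(x_n)$ is well defined in $U$, and $D(P_Cx_0,x_n)\to0$.

*Proof.* By Theorem 4.1, $p=P_Cx_0$ exists in $U$. Put $\rho=D(p,x_0)$ and $a_n=D(p,x_n)$. The same theorem shows inductively that $x_n$ exists in $U$, that $a_n\le\rho$, and that
$$a_n\le\alpha_k\big(\rho-D(x_n,x_0)\big)+(1-\alpha_k)\big(a_{n-1}-D(x_n,x_{n-1})\big).\tag{7.2}$$

Set $\theta_k=1-(1-\alpha_k)^N$ and $\omega_{k,i}=\alpha_k(1-\alpha_k)^{N-i}/\theta_k$. Then $\sum_i\omega_{k,i}=1$ and $\omega_{k,i}\to1/N$. Iterating (7.2) over one sweep gives
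$$a_{(k+1)N}\le(1-\theta_k)a_{kN}+\theta_k(\rho-V_k),\tag{7.3}$$
where
$$V_k=\sum_{i=1}^N\omega_{k,i}\Big(D(x_{kN+i},x_0)+\frac{1-\alpha_k}{\alpha_k}D(x_{kN+i},x_{kN+i-1})\Big).$$

We claim that $\liminf_kV_k\ge\rho$. Suppose that $V_k\le\rho-\eta$ along a subsequence, with $\eta>0$. Along it, for every $i$, the sequence $D(x_{kN+i},x_0)$ is bounded and $D(x_{kN+i},x_{kN+i-1})\to0$.

By (L1), we may assume $x_{kN+1}\rightharpoonup\bar x$. Since $(a_n)$ is bounded, (L3) gives $x_{kN+i}\rightharpoonup\bar x$ for $i=2,\dots,N$. Hence $\bar x\in C$. Weak lower semicontinuity now yields the contradiction
$$\rho\le D(\bar x,x_0)\le\rho-\eta.$$

The claim and (7.3) show that, for each $\eta>0$ and all large $k$,
$$a_{(k+1)N}-\eta\le(1-\theta_k)(a_{kN}-\eta).$$
Since $\theta_k\ge\alpha_k$ and $\sum_k\alpha_k=+\infty$, we obtain $a_{kN}\to0$. Finally, (7.2) gives $a_n\le a_{n-1}+\alpha_k\rho$, so $a_n\to0$. □

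**Corollary 7.2.** With the assumptions on $C_i$, $x_0$ and $\alpha_k$ of Theorem 7.1, we have $x_n\to P_Cx_0$ in norm in each of these cases:

(i) $D$ is the integral distance (3.1), and (G) holds;

(ii) $X=\mathbb R^M$ and $D=D_\varphi$, for an arbitrary Legendre function $\varphi$.

*Proof.* (i) Combine Theorems 3.5 and 7.1.

(ii) The distance is a regular Legendre distance by Theorem 3.2(i) and Lemma 3.4(i). Put $p=P_Cx_0$. By Theorem 7.1 and (2.1), $(\nabla\varphi(x_n))$ is a minimizing sequence for $\varphi^*-p$. This function is coercive, and its only minimizer is $\nabla\varphi(p)$. Apply Fact 2.1(i). □

For the entropy, each step of (7.1) is an ordinary $I$-projection.

**Corollary 7.3 (Anchored $I$-Projections).** Let $R$ be a probability measure on any measurable space. Let $\mathcal E_1,\dots,\mathcal E_N$ be variation-closed convex sets of probability measures with a common member $P$ such that $\mathrm{KL}(P|R)<+\infty$. Take $(\alpha_k)$ as in Theorem 7.1, and set $P_0=R$. For $n=kN+i$, let $P_n$ be the $I$-projection onto $\mathcal E_i$ of the probability measure proportional to
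$$\Big(\frac{dP_{n-1}}{dR}\Big)^{1-\alpha_k}R.$$
Then $P_n$ converges in total variation to the $I$-projection $P^*$ of $R$ onto $\bigcap_i\mathcal E_i$, and $\mathrm{KL}(P^*|P_n)\to0$.

*Proof.* Take $\varphi=\psi$, $Z=[0,+\infty[$, $\mu=R$ and $x_0\equiv1$. Let $C_i$ be the set of densities of those members of $\mathcal E_i$ that are absolutely continuous with respect to $R$. For $a,b\ge0$,
$$\alpha\,d(a,1)+(1-\alpha)\,d(a,b)=d(a,b^{1-\alpha})+\alpha+(1-\alpha)b-b^{1-\alpha}.$$
Normalizing the second argument changes $D(x,\cdot)$ by a constant that is the same for all probability densities $x$. The iteration is therefore (7.1), and Theorem 7.1 and Corollary 7.2(i) apply. □

In particular, the anchored iteration converges to $P^*$ in every example of Corollary 6.2.

## References

[1] P.-C. Aubin-Frankowski, A. Korba and F. Léger, *Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM*, Adv. Neural Inf. Process. Syst. **35** (2022).

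[2] H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl. **202** (1996) 150–159.

[3] H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math. **3** (2001) 615–647.

[4] B. Bhattacharya, *An iterative procedure for general probability measures to obtain I-projections onto intersections of convex sets*, Ann. Statist. **34** (2006) 878–902.

[5] J. M. Borwein and L. Yao, *Legendre-type integrands and convex integral functions*, arXiv:1208.5217 (2012).

[6] D. Butnariu and A. N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer (2000).

[7] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. **3** (1975) 146–158.

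[8] I. Csiszár, *Generalized projections for non-negative functions*, Acta Math. Hungar. **68** (1995) 161–186.

[9] I. Csiszár and F. Matúš, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika **48** (2012) 637–689.

[10] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*, Interscience, New York (1958).

[11] R. L. Dykstra, *An iterative procedure for obtaining I-projections onto the intersection of convex sets*, Ann. Probab. **13** (1985) 975–984.

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967) 957–961.

[13] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004) 35–61.

[14] M. Nutz and J. Wiesel, *Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm*, Ann. Probab. **51** (2023) 699–722.

[15] G. Peyré, *Robust sublinear convergence rates for iterative Bregman projections*, arXiv:2602.01372 (2026).

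[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[17] L. Rüschendorf, *Convergence of the iterative proportional fitting procedure*, Ann. Statist. **23** (1995) 1160–1174.

[18] H. Shi and D. Estep, *An iterative procedure for statistical calibration*, arXiv:2611.33561 (2026).

[19] S. Suantai, Y. J. Cho and P. Cholamjiak, *Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces*, Comput. Math. Appl. **64** (2012) 489–499.
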